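\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}

\title{A square-root law for false positives in ensembles of sparse-input networks grown from a random filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The members of a neural network ensemble share one dataset and differ only in their random seeds, so one might expect them all to select the same spurious covariates. We prove that a randomly initialized input filter prevents this. The results hold for any architecture behind the filter, any loss and any length of training, provided that the first-layer weights start at zero, an input becomes active only through a proximal gradient step, and at most $q$ inputs ever become active. With $M$ independent standard normal noise covariates and a Gaussian filter, a given noise covariate is selected by each of $r$ members with probability at most $\{(q+\sqrt r)/M\}^{\sqrt r}$. The exponent is sharp, and the worst case is a single gradient step in a linear model. For $q\le M^{1-\epsilon}$, a unanimous vote among more than $\epsilon^{-2}$ members therefore removes all noise covariates with high probability, whereas voting over half-samples can fail when $\epsilon<1/2$. A bound with a smaller exponent holds for bounded covariates that depend on each other through small blocks and widely shared latent factors, even if the factors affect the response. In the Gaussian setting, a sufficiently large ensemble that predicts accurately recovers the support by voting.
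\end{abstract}

\section{Introduction}

Sparse neural networks fitted to high-dimensional data are unstable: two runs of the same program can select different covariates. EASIER-net \citep{FS} puts this instability to use. It places a trainable gate on every input, penalizes the gates and weights by their $L_1$ norms, trains several networks from different seeds, and reports how often each covariate is selected. No observations are resampled. Its authors found that resampling did not help, and they interpreted the selection rates, heuristically, as posterior probabilities.

There is a good reason to doubt that such rates protect against false positives. Among thousands of noise covariates, some are correlated with the response by chance, and changing the seed does not change the data. Stability selection \citep{MB} obtains its error bound from disjoint halves of the sample, which make independent mistakes. An ensemble over seeds has no such independence.

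The theory of \citet{FS} does not address this concern. It bounds false negatives for a single global minimizer and leaves false positives open. Nor can the analysis of a global minimizer settle the matter, since the differences between seeds are produced by the training algorithm.

Our goal is a finite-sample bound on false positives for the networks that training actually returns. We show that the random initial values of the gates provide one. We consider networks whose first layer starts at zero and is grown by proximal gradient steps. The only information we use about the course of training is the number $q$ of inputs that ever become active, which the analyst can observe or cap.

Our main result is a comparison theorem for Gaussian noise covariates. Whatever the architecture, loss and training time, the selection rate of such a covariate is dominated by its rate after one gradient step in a linear model. With Gaussian gates and $M$ independent noise covariates, this yields
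\begin{equation}
\Pr(\text{a given noise covariate is selected by each of $r$ members})
\le\Big(\frac{q+\sqrt r}{M}\Big)^{\sqrt r}.
\label{eq:intro}
\end{equation}
Training on $r$ independent datasets would give the bound $(q/M)^r$. In this sense, $r$ seeds are worth $\sqrt r$ datasets.

We show that the exponent cannot be improved, and we prove a weaker bound for bounded, correlated covariates. We then deduce that averaging $B$ members reduces the variance due to noise inputs by a factor of order $B$, and that accurate prediction implies support recovery. We do not prove that training achieves accurate prediction. The bounds on false positives hold whether or not it does.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} describes the training procedure and states the results, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Appendix.

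\section{Related Work}
\label{sec:related}

The closest work is that of \citet{MB}. If a selector picks $q$ of $d$ variables on half-samples, their bound on the expected number of false positives is $q^2/d$ at best, under an exchangeability condition. \citet{SS} sharpen it under shape restrictions on the selection frequencies, \citet{BDB} use smaller subsamples, and \citet{NZM} add noise to the design. These finite-sample bounds rely on subsampling. The idea of rescaling covariates at random is also due to \citet{MB}. Their randomized lasso is consistent without subsampling in linear models, under sparse eigenvalue conditions and with a penalty above the noise level. A random input filter is the network analogue of their weights. Here, however, the filter is trained, the objective is not convex, and we assume neither a regression model nor a lower bound on the penalty.

Penalized input filters go back at least to \citet{LCW}, and growing a model through the gradients at zero weights to \citet{PLT}. Selection consistency has been proved for global minimizers of analytic networks in fixed dimension \citep{DH}, and for a dedicated screening procedure in high dimensions \citep{Du}. \citet{CSM} calibrate the penalty under a pure-noise model. Knockoffs \citep{CFJL} control false discoveries for any learner, but require synthetic covariates drawn from a model of the design. None of these results concerns variation across seeds.

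Ensembles over seeds were popularized by \citet{LPB}, and \citet{WI} argue that they approximate Bayesian model averaging. We give a frequentist guarantee for their selection rates, which does not depend on that approximation.

Our proofs borrow several ideas. Forward selection sees an unselected covariate only through adaptively chosen projections, a fact that \citet{Koka} use to simulate dummy variables. Lemma~\ref{lem:count} is a version of the classical Beta law for the probability content of adaptively chosen regions \citep{Tukey,CG}. The geometric tool is the S-inequality of \citet{LO}, and Theorem~\ref{thm:pred}(a) applies the variance drop lemma \citep{MaB}. The new step is to notice that lowering a gate dilates a symmetric convex set, however complicated the training path is.

\section{Method}
\label{sec:method}

\subsection{Notation}

We observe $n$ independent copies of $(X,Y)$ with $X\in\mathbb R^d$. Let $\bX_j\in\mathbb R^n$ be the $j$th column of the design and $\by$ the responses. Throughout, $Z$ is standard normal, $\Psi(z)=\Pr(|Z|>z)$, and $S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ is applied coordinatewise.

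A network with an input filter is a function
\begin{equation}
f(x)=h_\vartheta\Big(\sum_{j=1}^d\beta_jx_jw_j\Big).
\label{eq:net}
\end{equation}
Here $\beta_j\in\mathbb R$ is the gate of input $j$, the vector $w_j\in\mathbb R^k$ holds the weights leaving that input, and $h_\vartheta$ is the rest of the network. The sparse-input hierarchical networks of \citet{FS} have this form at every depth, with the skip-connection from the input included in $w_j$.

\subsection{Growing a network from a random filter}

A member of the ensemble starts from $w_1=\dots=w_d=0$ and from independent, identically distributed gates. Let $a_j$ be the initial value of $|\beta_j|$. All other randomness, such as the initial $\vartheta$ and the mini-batch order, is collected in $\omega$. The data, the initial gates and $\omega$ are independent.

An input is \emph{dormant} until $w_j$ first becomes nonzero, at which point it \emph{enters}. At step $t$, backpropagation returns a matrix $D_t\in\mathbb R^{n\times k}$. Its $i$th row is the gradient of the mini-batch loss with respect to the argument of $h_\vartheta$ at observation $i$. For a dormant input, the gradient in $w_j$ is $\beta_jD_t^\top\bX_j$ and the gradient in $\beta_j$ is zero.

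\begin{definition}
\label{def:train}
Training with budget $q\ge1$ consists of steps $t=1,\dots,t_{\max}$ that obey the following rules.
\begin{enumerate}
\item Each dormant input takes the proximal gradient step
\[
(w_j,\beta_j)\leftarrow\big(S_{\eta_t\lambda_t}(-\eta_t\beta_jD_t^\top\bX_j),\ S_{\nu_t}(\beta_j)\big),
\]
with step size $\eta_t>0$, penalties $\lambda_t\in(0,\infty)^k$ and gate shrinkage $\nu_t\ge0$.
\item All other parameters may be updated in any way, provided that $(D_t,\eta_t,\lambda_t,\nu_t)$ is a measurable function of $\by$, $\omega$, and the indices, entry times, columns and initial gates of the inputs that entered before step $t$.
\item If a step would raise the number of inputs that have ever entered above $q$, then no input enters at that step or later.
\end{enumerate}
\end{definition}

Proximal stochastic gradient descent on an $L_1$-penalized loss satisfies the first two rules, because dormant inputs do not appear in the forward pass. The second rule also permits Adam for $\vartheta$ and for the entered inputs, dropout in the hidden layers, and schedules that adapt to the training loss. The third rule has no effect on a run that stays within its budget. None of our bounds depends on $n$, $k$, $h_\vartheta$ or $t_{\max}$.

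An ensemble consists of $B$ members trained on the same data with independent seeds. A member \emph{selects} input $j$ if $\beta_jw_j\ne0$ at the end of training, and it selects a set $J$ of inputs if it selects one of them. Define
\[
\pi_J=\Pr(\text{some input in $J$ enters}\mid\text{data}).
\]
This is an upper bound on the selection rate of $J$ in an infinite ensemble.

\subsection{False positives}

We first specify which covariates count as noise.

\begin{definition}
\label{def:noise}
Let $\cN\subseteq\{1,\dots,d\}$ be partitioned into $M$ blocks of size at most $m$. These are \emph{noise blocks} if
\[
X_j=\ell_j^\top F+U_j,\qquad j\in\cN,
\]
for fixed loadings $\ell_j$ and a random vector $F$, where the $M$ vectors $U_J=(U_j)_{j\in J}$ and $(Y,F,X_{\cN^c})$ are mutually independent. They are \emph{Gaussian noise blocks} if there is no factor $F$ and each $X_j$, $j\in\cN$, is standard normal.
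\end{definition}

Dependence within a block is unrestricted, as is the joint law of the response and the covariates outside $\cN$. The training procedure need not know the blocks. Independent noise covariates correspond to $m=1$.

Suppose that $a_j$ has a positive density on $(0,\infty)$, and write $G(a)=\Pr(a_j>a)$. For $p\in(0,1)$, define $T(p)$ by $\Pr\{a_j|Z|>T(p)\}=p$, where $Z$ is independent of $a_j$. In the first step of a linear model, an input with $z$-score $Z$ enters if $a_j|Z|$ exceeds a threshold. If the threshold admits noise inputs with probability $p$, this input has selection rate
\[
V_p=G\big(T(p)/|Z|\big).
\]
The following theorem says that depth and further training cannot produce anything worse.

\begin{theorem}
\label{thm:compare}
Suppose there are $M>q$ Gaussian noise blocks, training follows Definition~\ref{def:train}, and $a_j$ has a positive density on $(0,\infty)$. Let $P\sim\mathrm{Beta}(q,M-q)$ be independent of $Z$. For every noise block $J$ and every continuous, nondecreasing, convex function $\varphi$ on $[0,1]$,
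\[
\E\varphi\big(\pi_J/|J|\big)\le\E\varphi(V_P).
\]
\end{theorem}

For linear $\varphi$ and $m=1$, this says that a noise input enters with probability at most $q/M$. That alone would allow the same $q$ noise inputs to enter in every member. Strictly convex $\varphi$ rules this out, and for Gaussian gates the moments have a simple bound.

\begin{theorem}
\label{thm:sqrt}
In the setting of Theorem~\ref{thm:compare}, let the initial gates be centered normal with any positive variance. For every real $r\ge1$,
\begin{equation}
\E\pi_J^r\le|J|^r\Big(\frac{q+\sqrt r}{M}\Big)^{\sqrt r}.
\label{eq:moment}
\end{equation}
For integer $r$, the expected number of noise blocks selected by at least $r$ of $B$ members is at most
\begin{equation}
M\binom Br m^r\Big(\frac{q+\sqrt r}{M}\Big)^{\sqrt r}.
\label{eq:pfer}
\end{equation}
In particular, fix $\epsilon\in(0,1)$ and $c<\epsilon^2/4$, and let $M\to\infty$ with $q\le M^{1-\epsilon}$ and $mB=M^{o(1)}$. With probability tending to one, no noise block is selected by more than $\epsilon^{-2}$ members, and $\max_J\pi_J\le M^{-c}$.
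\end{theorem}

With $m=1$, a unanimous vote among four seeds has at most $(q+2)^2/M$ false positives in expectation, which essentially matches the bound of \citet{MB}. Larger ensembles do much better. Take $M=20{,}000$ independent noise covariates, $q=500$, and the default size $B=20$ of EASIER-net. The expected number of noise covariates selected unanimously is then below $0.002$, whereas $q^2/M=12.5$.

Next we show that the exponents are exact, and that the barrier at $q=\sqrt M$ for half-samples is real.

\begin{theorem}
\label{thm:sharp}
Let $X\sim N(0,I_d)$, let $Y$ be an independent uniform sign, and let $n$ be even. Fix $\epsilon\in(0,1)$ and set $q=\lfloor d^{1-\epsilon}\rfloor$. Train the linear network $\sum_j\beta_jw_jx_j$ with squared loss for one step, with $\nu_1=0$ and with the penalty at which each input passes the threshold with probability $q/(2d)$. As $d\to\infty$:
\begin{enumerate}
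\item[(a)] With standard normal gates and the full sample, $\max_j\pi_{\{j\}}=d^{-\epsilon^2/4+o_P(1)}$. For every integer $r<\epsilon^{-2}$, some input is selected by all of $r$ members with probability tending to one.
\item[(b)] Suppose instead that all gates equal one and each member uses a random half of the sample. If $\epsilon<1/2$, then for every fixed $B$, some input is selected by all $B$ members with probability tending to one.
\end{enumerate}
\end{theorem}

\subsection{Correlated and non-Gaussian covariates}

Covariates such as gene expression levels are not Gaussian, and they share latent factors that may also affect the response. We can allow this when each factor is shared widely. Say that the loadings are \emph{$(R,\Lambda)$-redundant} if $R<M$ and, after any $R$ or fewer blocks are deleted, every $\ell_j$, $j\in\cN$, is a linear combination of the remaining loadings whose coefficients have absolute sum at most $\Lambda$.

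Without factors, this holds with $R=M-1$. It also holds if each covariate loads on one pathway, each pathway meets more than $R$ blocks, and the absolute loadings within a pathway differ by a factor of at most $\Lambda$.

\begin{theorem}
\label{thm:factor}
Suppose the noise blocks have $(R,\Lambda)$-redundant loadings, and that $\E U_j=0$, $\E U_j^2\ge1$ and $|U_j|\le\kappa$ for all $j\in\cN$. Let training follow Definition~\ref{def:train} with centered normal gates and $q\le Rd^{-\epsilon}$, where $\epsilon\in(0,1)$. There are $c=c(\kappa,\Lambda)>0$ and $d_0=d_0(\kappa,\Lambda,\epsilon)$ such that, for $d\ge d_0$,
\[
\Pr\Big(\max_J\pi_J\le2m\,d^{-c\epsilon^2}\Big)\ge1-2d^{-2}.
\]
If $d\to\infty$ with $\kappa,\Lambda,\epsilon$ fixed and $mB=d^{o(1)}$, then with probability tending to one no noise block is selected by more than $1/(c\epsilon^2)$ members.
\end{theorem}

The laws of the $U_j$ may be unknown and may differ between covariates. Nothing is assumed about the law of $F$ or its relation to $Y$. The theorem also carries a warning. If a relevant pathway has many more interchangeable representatives than the budget, each of them has a low selection rate, and a vote on individual covariates will discard them all.

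\subsection{Prediction and support recovery}

Let $f_1,\dots,f_B$ be the fitted members, assumed square integrable, and let $\bar f$ be their average. Norms and conditional expectations in this subsection refer to a new observation. Write $\mu(X)=\E[Y\mid X]$, and let $\E_0$ denote conditional expectation given $(F,X_{\cN^c})$. Then $f-\E_0f$ is the part of a prediction that is caused by the irrelevant terms $U_j$. Following \citet{FS}, we measure the relevance of a covariate by the risk incurred by omitting it,
\[
\gamma_j=\big\|\mu-\E[\mu\mid X_{-j}]\big\|^2.
\]

\begin{theorem}
\label{thm:pred}
Suppose that no noise block is selected by more than $r_0$ members.
\begin{enumerate}
\item[(a)] We have $\displaystyle\|\bar f-\E_0\bar f\|^2\le\frac{r_0}{B}\cdot\frac1B\sum_{b=1}^B\|f_b-\E_0f_b\|^2$.
\item[(b)] Let $\rho=B^{-1}\sum_b\|f_b-\mu\|^2$. Suppose that $\gamma_j\ge\gamma>0$ for all $j\notin\cN$, that $\|\bar f-\mu\|^2\le\gamma/4$, and that $B>r_0(1+4\rho/\gamma)$. Then the inputs selected by more than $r_0$ members are exactly those outside $\cN$.
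\end{enumerate}
\end{theorem}

In the asymptotic settings of Theorems~\ref{thm:sqrt} and~\ref{thm:factor}, the hypothesis holds with probability tending to one for $r_0=\epsilon^{-2}$ and $r_0=1/(c\epsilon^2)$, respectively. Part (a) then says that the variance due to noise inputs decays like $1/B$, although all members see the same data. For Gaussian noise blocks, the set recovered in part (b) is the true support. Only the ensemble has to be accurate, and each member may contain many false positives.

\subsection{Hyperparameter tuning}

Suppose that the penalties or the architecture are chosen from a prespecified list of $L$ configurations with a common budget, by cross-validation or any other data-dependent rule. The number of false positives under the chosen configuration is at most the total over the list. Hence \eqref{eq:pfer} holds after multiplication by $L$, and the voting threshold $\epsilon^{-2}$ is unchanged when $L=M^{o(1)}$.

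\section{Discussion}
\label{sec:discussion}

For networks grown from a random input filter, the selection rates of noise covariates are controlled without resampling. The reason is that the budget calibrates the run. If few inputs enter, then the training gradients cannot have been large against a typical noise column. A noise input therefore needs an unusually large gate as well as a favorable column, and each member draws its gates anew.

The results have several limits. The original implementation of EASIER-net starts from nonzero weights and applies Adam to all of them, so it must be modified as in Definition~\ref{def:train} for our bounds to apply. The budget counts inputs that were ever active, including those pruned later. An irrelevant covariate that is one of only a few proxies for a relevant one is not covered, so the grouping effect for small groups remains open. We report no experiments.

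Gaussian gates also have a cost in power. In the example of Theorem~\ref{thm:sharp}, a covariate needs a $z$-score of order $\log d$ to be selected by most members, compared with $\sqrt{\log d}$ for a Bonferroni test. Theorem~\ref{thm:compare} applies to other gate distributions, and it reduces their false-positive guarantees to a calculation that does not involve the network.

\appendix
\section*{Appendix}

\section{Proofs}

Fix a noise block $J$. For each noise block $I$, let $\xi_I$ consist of the columns $\bU_j$ and the initial gates for $j\in I$. Let $\Xi$ collect all random quantities of the data and of one member other than $\xi_J$, including the latent factors.

The \emph{reference run} uses the same data and seed as that member, but never lets an input of $J$ enter. It ends after step $t_{\max}$, or after the first step at which $q$ or more inputs have entered. At this last step we count all candidates outside $J$ as entering, and afterwards we hold all quantities constant. The reference run is a function of $\Xi$. Let $\zeta\ge0$ be its last step by which fewer than $q$ inputs have entered.

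Using the quantities of the reference run, put $u_s=\sum_{s'<s}\nu_{s'}$ and
\[
N_{t,a}(x)=\max_{s\le t}\ (a-u_s)_+\max_{l\le k}\frac{|(D_s^\top x)_l|}{\lambda_{s,l}},\qquad x\in\mathbb R^n,
\]
with $N_{0,a}=0$. This is a seminorm in $x$, it is continuous in $a$, and
\begin{equation}
N_{t,a'}\le\frac{a'}{a}N_{t,a}\qquad\text{for }0<a'\le a.
\label{eq:scale}
\end{equation}
A dormant gate has size $(a_j-u_s)_+$ before step $s$. Thus an input $j\notin J$ has entered the reference run by step $t$ if and only if $N_{t,a_j}(\bX_j)>1$.

\begin{lemma}
\label{lem:out}
If an input of $J$ enters the actual run, then $N_{\zeta,a_j}(\bX_j)>1$ for some $j\in J$.
\end{lemma}

\begin{proof}
Let $t$ be the first step at which some $j\in J$ enters. By the second rule of Definition~\ref{def:train} and induction, the two runs have the same $(D_s,\eta_s,\lambda_s,\nu_s)$ for $s\le t$, and the same entrants outside $J$ through step $t$. Hence $N_{t,a_j}(\bX_j)>1$. The actual run has at most $q$ entrants after step $t$, one of which is $j$. The reference run therefore has fewer than $q$, and $t\le\zeta$.
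\end{proof}

For a noise block $I\ne J$, let $C_{I,t}$ be the set of values of $\xi_I$ for which $N_{t,a_j}(\bX_j)>1$ for some $j\in I$, with the seminorms and factors held fixed. Let $p_{I,t}$ be the probability that an independent copy of $\xi_I$ lies in $C_{I,t}$. It is nondecreasing in $t$, and it is less than one because gates can be arbitrarily small.

\begin{lemma}
\label{lem:count}
For $p\in(0,1)$ and $1\le R<M$,
\begin{align}
\Pr(p_{I,\zeta}\ge p\text{ for all }I\ne J)&\le\Pr\{\mathrm{Bin}(M-1,p)\le q-1\},\label{eq:counta}\\
\Pr(p_{I,\zeta}\ge p\text{ for at least $R$ blocks }I\ne J)&\le2^q(1-p/2)^R.\label{eq:countb}
\end{align}
\end{lemma}

\begin{proof}
Say that a block enters when its first input does. Let $\cF_0$ be generated by all random quantities other than the $\xi_I$ of the noise blocks. Let $\cF_t$ also record the entry times and the values $\xi_I$ of the blocks that have entered the reference run by step $t$. Then $C_{I,t}$ is $\cF_{t-1}$-measurable.

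Given $\cF_t$, the $\xi_I$ of the dormant blocks are independent, and each has its original law conditioned on the complement of $C_{I,t}$. This follows by induction, since each step tests every dormant block separately against a set determined by the past. Consequently, given $\cF_{t-1}$, dormant blocks remain dormant independently, with probabilities $(1-p_{I,t})/(1-p_{I,t-1})$.

Set $v_{I,t}=1$ if $I$ has entered by step $t$, and $v_{I,t}=(p-p_{I,t})_+/(1-p_{I,t})$ otherwise. Then $v_{I,0}=p$. If $I$ is dormant after step $t-1$,
\[
\E[1-v_{I,t}\mid\cF_{t-1}]
=\frac{\min(1-p_{I,t},\,1-p)}{1-p_{I,t-1}}
\le1-v_{I,t-1}.
\]
So each $v_{I,t}$ is a submartingale, and the coordinates of $v_t=(v_{I,t})_{I\ne J}$ are independent given $\cF_{t-1}$. Let $H\ge0$ be affine and nonincreasing in each coordinate. Then
\[
\E[H(v_t)\mid\cF_{t-1}]=H\big(\E[v_t\mid\cF_{t-1}]\big)\le H(v_{t-1}).
\]
The maximal inequality for nonnegative supermartingales gives
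\[
\Pr\{\max_tH(v_t)\ge x\}\le H(p,\dots,p)/x.
\]

For \eqref{eq:counta}, let $H(v)$ be the probability that independent Bernoulli variables with means $v_I$ sum to at most $q-1$. On the event in question, $v_\zeta$ is a binary vector with at most $q-1$ ones, so $H(v_\zeta)=1$.

For \eqref{eq:countb}, let $H(v)=\prod_I(1-v_I/2)$. At time $\zeta$, fewer than $q$ blocks have entered, and each contributes $1/2$. A dormant block contributes $1$ if $p_{I,\zeta}\ge p$, and at least $1-p/2$ otherwise. On the event in question, $H(v_\zeta)\ge2^{-q}(1-p/2)^{M-1-R}$, while $H(v_0)=(1-p/2)^{M-1}$.
\end{proof}

We need two known facts. The first is the S-inequality \citep{LO}. Let $\bX\sim N(0,I_n)$, and let $K\subseteq\mathbb R^n$ be closed, convex and symmetric with $\Pr(\bX\notin K)=\Psi(z)$. Then
\begin{equation}
\Pr(\bX\notin sK)\le\Psi(sz)\qquad\text{for all }s\ge1.
\label{eq:S}
\end{equation}
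The second is the cut criterion of \citet{KN}.

\begin{lemma}
\label{lem:cut}
Let $V$ and $W$ take values in $[0,1]$ and have equal means. Suppose there is $v_0\in[0,1]$ such that $\Pr(W>v)-\Pr(V>v)$ is nonpositive on $(0,v_0)$ and nonnegative on $(v_0,1)$. Then $\E\varphi(V)\le\E\varphi(W)$ for every continuous convex $\varphi$.
\end{lemma}

\begin{proof}
The difference integrates to zero over $(0,1)$, so its integral over any interval $(x,1)$ is nonnegative. That is, $\E(V-x)_+\le\E(W-x)_+$. A continuous convex function is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-x)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Condition on $\Xi$ and write $N_a=N_{\zeta,a}$. For $j\in J$, the column $\bX_j$ is still $N(0,I_n)$ and is independent of $a_j$. Define the critical gate
\[
a^*(x)=\sup\{a\ge0:N_a(x)\le1\}\in(0,\infty],
\]
so that $N_a(x)>1$ if and only if $a>a^*(x)$. Put $W_j=G(a^*(\bX_j))$ and $p^*=\E[W_j\mid\Xi]<1$. The value $p^*$ is the probability that a standard normal column with a new gate satisfies the entry condition, and it is the same for all $j\in J$.

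We claim that
\begin{equation}
\E[\varphi(W_j)\mid\Xi]\le\phi(p^*),\qquad\text{where }\phi(p)=\E\varphi(V_p),\quad\phi(0)=\varphi(0).
\label{eq:cond}
\end{equation}
This is trivial if $p^*=0$. Otherwise, define $z(a)\in(0,\infty]$ by $\Pr\{N_a(\bX_j)>1\mid\Xi\}=\Psi(z(a))$. For $a'\le a$, inequality \eqref{eq:scale} gives
\[
\{N_{a'}\le1\}\supseteq(a/a')\{N_a\le1\}.
\]
By \eqref{eq:S}, $z(a')\ge(a/a')z(a)$. Thus $az(a)$ is nonincreasing in $a$.

Every $v\in(0,1)$ equals $G(a)$ for a unique $a>0$, and
\[
\Pr(W_j>v\mid\Xi)=\Psi(z(a)),\qquad
\Pr(V_{p^*}>v\mid\Xi)=\Psi\big(T(p^*)/a\big).
\]
The second probability minus the first has the sign of $az(a)-T(p^*)$, which is nondecreasing in $v$. Both variables have conditional mean $p^*$, so Lemma~\ref{lem:cut} proves \eqref{eq:cond}.

Every noise block $I\ne J$ contains a standard normal covariate, so $p_{I,\zeta}\ge p^*$. By \eqref{eq:counta},
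\[
\Pr(p^*\ge p)\le\Pr\{\mathrm{Bin}(M-1,p)\le q-1\}=\Pr(P\ge p),
\]
because $P$ has the law of the $q$th smallest of $M-1$ independent uniform variables. Since $T$ is decreasing, $\phi$ is nondecreasing. Hence $\E\varphi(W_j)\le\E\phi(P)=\E\varphi(V_P)$.

Finally, Lemma~\ref{lem:out} and a union bound give $\pi_J\le\sum_{j\in J}\E[W_j\mid\text{data}]$. Monotonicity of $\varphi$ and Jensen's inequality yield
\[
\E\varphi(\pi_J/|J|)\le\frac1{|J|}\sum_{j\in J}\E\varphi(W_j)\le\E\varphi(V_P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
The variable $V_p$ does not depend on the scale of the gates, so we may take $G=\Psi$. We compare $V_p$ with
\[
W=\exp\{-L^2/(2Z^2)\},\qquad L=\log(1/p).
\]
The Laplace transform of $1/Z^2$ is given by
\begin{equation}
\E\exp\{-s^2/(2Z^2)\}=e^{-s},\qquad s\ge0.
\label{eq:levy}
\end{equation}
Thus $\E W^r=p^{\sqrt r}$, and in particular $\E W=p=\E V_p$.

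Let $g(a)=\{-2\log\Psi(a)\}^{1/2}$. Craig's formula
\[
\Psi(a)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{a^2}{2\sin^2\theta}\Big)\,d\theta
\]
shows that $\Psi(a)^{1/a^2}$ is the power mean of order $a^2$ of a fixed random variable. It is therefore nondecreasing, and $g(a)/a$ is nonincreasing. For $v=\Psi(a)$,
\[
\Pr(V_p>v)=\Psi\big(T(p)/a\big),\qquad\Pr(W>v)=\Psi\big(L/g(a)\big).
\]
The second probability minus the first has the sign of $T(p)g(a)/a-L$, which is nondecreasing in $v$. Lemma~\ref{lem:cut} gives $\E V_p^r\le p^{\sqrt r}$, and Theorem~\ref{thm:compare} then gives $\E\pi_J^r\le|J|^r\E P^{\sqrt r}$. With $s=\lceil\sqrt r\rceil$,
\[
\big(\E P^{\sqrt r}\big)^{1/\sqrt r}\le(\E P^s)^{1/s}
=\Big(\prod_{i=0}^{s-1}\frac{q+i}{M+i}\Big)^{1/s}\le\frac{q+\sqrt r}{M}.
\]
This proves \eqref{eq:moment}.

The members are independent given the data, so $r$ specified members all select $J$ with probability at most $\E\pi_J^r$. Summing over blocks and over sets of $r$ members proves \eqref{eq:pfer}.

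For $r=\lfloor\epsilon^{-2}\rfloor+1$, the bound \eqref{eq:pfer} is at most $M^{1-\epsilon\sqrt r+o(1)}$, which tends to zero. For $r=4/\epsilon^2$, Markov's inequality and \eqref{eq:moment} give
\[
\Pr\big(\max_J\pi_J>M^{-c}\big)\le M^{1+cr-\epsilon\sqrt r+o(1)}=M^{4c/\epsilon^2-1+o(1)}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The scores $Z_j=\bX_j^\top\by/\sqrt n$ are independent standard normal variables. In both parts, the number of inputs that pass the threshold in a given member is $\mathrm{Bin}(d,q/(2d))$. It exceeds $q$ with probability at most $e^{-q/6}$. Otherwise, exactly these inputs are selected.

(a) Input $j$ passes if $a_j|Z_j|>T$, where $T=T(q/(2d))$. By $\Psi(z)\le e^{-z^2/2}$ and \eqref{eq:levy},
\[
\Psi(\sqrt T)^2\le q/(2d)\le e^{-T},
\]
so $T=(\epsilon+o(1))\log d$. The rate $\pi_{\{j\}}$ differs from $\Psi(T/|Z_j|)$ by at most the conditional probability of exceeding the budget, which is $O_P(e^{-q/6})$. Since $\max_j|Z_j|=(1+o_P(1))\sqrt{2\log d}$, the first claim follows.

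Now take $z^2=\sqrt r\,T$. A given input passes in all $r$ members with probability at least
\[
\Psi(z)\Psi(T/z)^r=d^{-\epsilon\sqrt r+o(1)}.
\]
These events are independent across inputs. If $\epsilon\sqrt r<1$, at least one of them occurs with probability tending to one.

(b) The half-sample score of input $j$ is $(Z_j+Z_j')/\sqrt2$, where $Z_j'$ is standard normal and independent of $(Z_1,\dots,Z_d)$. The threshold is $\Psi^{-1}(q/(2d))\sim\sqrt{2\epsilon\log d}$. For the input that maximizes $|Z_j|$, the absolute score is $(1+o_P(1))\sqrt{\log d}$. When $\epsilon<1/2$, each member selects this input with probability tending to one. A union bound over the $B$ members completes the proof.
\end{proof}

For Theorem~\ref{thm:factor}, we replace the S-inequality by a comparison of moments. Let $N$ be a seminorm on $\mathbb R^n$, let $\varepsilon$ be a vector of independent uniform signs, and let $\|\cdot\|_s$ be the $L_s$ norm. The symmetrization and contraction inequalities \citep[Chapters 4 and 6]{LT}, together with $\E|U_j|\ge1/\kappa$, give
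\[
(2\kappa)^{-1}\|N(\varepsilon)\|_s\le\|N(\bU_j)\|_s\le2\kappa\|N(\varepsilon)\|_s,\qquad s\ge1.
\]
Borell's hypercontractive inequality \citep[Chapter 3]{dG} states that $\|N(\varepsilon)\|_{s'}\le\{(s'-1)/(s-1)\}^{1/2}\|N(\varepsilon)\|_s$ for $1<s\le s'$. Hence, for all $i,j\in\cN$,
\begin{equation}
\|N(\bU_j)\|_{s'}\le6\kappa^2\sqrt{s'/s}\;\|N(\bU_i)\|_s,\qquad2\le s\le s'.
\label{eq:hyper}
\end{equation}
Apply the Paley--Zygmund inequality to $N(\bU_i)^s$, using \eqref{eq:hyper} with $s'=2s$. If $s\ge2$ and $\|N(\bU_i)\|_s>0$, we obtain
\begin{equation}
\Pr\big\{N(\bU_i)>\tfrac12\|N(\bU_i)\|_s\big\}\ge(1-2^{-s})^2(9\kappa^2)^{-2s}\ge(12\kappa^2)^{-2s}.
\label{eq:PZ}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We measure gates in units of their standard deviation and take $d$ sufficiently large. Set $\delta=d^{-\epsilon/4}$ and $a_0=\Psi^{-1}(\delta)$, so that $a_0^2\ge(\epsilon/4)\log d$. Let $\mathcal A$ be the event that fewer than $R$ blocks $I\ne J$ have $p_{I,\zeta}\ge\delta^2$. It is determined by $\Xi$. By \eqref{eq:countb} and $R\ge qd^\epsilon$,
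\[
\Pr(\mathcal A^c)\le2^q\exp(-qd^{\epsilon/2}/2)\le d^{-4}.
\]

Condition on a value of $\Xi$ in $\mathcal A$. Put $N=N_{\zeta,a_0}$, and let $\mathbf m_j=\bX_j-\bU_j$ be the factor part of column $j$. It is fixed by $\Xi$ and is linear in $\ell_j$. Delete $J$ and the blocks with $p_{I,\zeta}\ge\delta^2$, which removes at most $R$ blocks. Let $i$ be any remaining noise input, and let $\bU_i'$ be an independent copy of $\bU_i$. A new gate exceeds $a_0$ with probability $\delta$, so
\begin{equation}
\Pr\{N(\mathbf m_i+\bU_i')>1\}<\delta.
\label{eq:rare}
\end{equation}

We first bound the factor parts. Choose a linear functional $\psi\le N$ with $\psi(\mathbf m_i)=N(\mathbf m_i)$, and let $Q=\psi(\bU_i')$. Then $\E Q=0$ and $\E Q^4\le3\kappa^2(\E Q^2)^2$. Either $Q=0$ almost surely, or the Cauchy--Schwarz and H\"older inequalities give
\[
\Pr(Q\ge0)\ge\frac{(\E|Q|)^2}{4\E Q^2}\ge\frac{(\E Q^2)^2}{4\E Q^4}\ge\frac1{12\kappa^2}.
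\]
In both cases $\Pr(Q\ge0)>\delta$. Since $N(\mathbf m_i+\bU_i')\ge N(\mathbf m_i)+Q$, inequality \eqref{eq:rare} forces $N(\mathbf m_i)\le1$. This holds for every remaining $i$, so redundancy gives $N(\mathbf m_j)\le\Lambda$ for all $j\in J$.

We next bound the terms $\bU_j$. By \eqref{eq:rare} and $N(\mathbf m_i)\le1$, we have $\Pr\{N(\bU_i')>2\}<\delta$. Take
\[
s=\frac{\epsilon\log d}{8\log(12\kappa^2)}\ge2,
\]
for which the right side of \eqref{eq:PZ} equals $\delta$. It follows that $\|N(\bU_i')\|_s\le4$. For $j\in J$, the column $\bU_j$ is independent of $\Xi$. We apply \eqref{eq:hyper} with $s'=4\log d$, and then Markov's inequality at $e$ times the resulting moment bound. For some $C=C(\kappa,\Lambda)\ge1$, this gives
\[
\Pr\{N(\bX_j)>C\epsilon^{-1/2}\mid\Xi\}\le d^{-4},\qquad j\in J.
\]

Let $e_J$ be the conditional probability, given the data, that $N(\bX_j)>C\epsilon^{-1/2}$ for some $j\in J$. We have shown that $\E e_J\le(|J|+1)d^{-4}$. Outside this event, Lemma~\ref{lem:out} and \eqref{eq:scale} show that $J$ can enter only if $a_j>a_0\sqrt\epsilon/C$ for some $j\in J$. The gates are independent of the data, so
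\[
\pi_J\le m\Psi(a_0\sqrt\epsilon/C)+e_J\le m\,d^{-c\epsilon^2}+e_J,\qquad c=\frac1{8C^2}.
\]
Since $\sum_J\E e_J\le2d^{-3}$, all the $e_J$ are at most $1/d$ with probability at least $1-2d^{-2}$. This proves the first claim.

By conditional independence of the members, the probability that some noise block is selected by at least $r$ of them is at most
\[
2d^{-2}+d\binom Br\big(2m\,d^{-c\epsilon^2}\big)^r.
\]
This tends to zero for $r=\lfloor1/(c\epsilon^2)\rfloor+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
(a) Conditionally on $(F,X_{\cN^c})$, take the Hoeffding decomposition $f_b=\sum_Af_{b,A}$ with respect to the independent vectors $U_J$, where $A$ ranges over sets of noise blocks. Components with different $A$ are orthogonal, and $f_{b,\emptyset}=\E_0f_b$. Moreover, $f_{b,A}=0$ unless member $b$ selects every block in $A$. For $A\ne\emptyset$, at most $r_0$ of these components are nonzero, so
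\[
\Big\|\sum_bf_{b,A}\Big\|^2\le r_0\sum_b\|f_{b,A}\|^2.
\]
Sum over $A\ne\emptyset$ and divide by $B^2$.

(b) Fix $j\notin\cN$, and let $\hat\pi$ be the fraction of members that select it. The function $e=(\mu-\E[\mu\mid X_{-j}])/\sqrt{\gamma_j}$ has norm one, is orthogonal to all functions of $X_{-j}$, and satisfies $\langle\mu,e\rangle=\sqrt{\gamma_j}$. Put $c_b=\langle f_b,e\rangle$, which vanishes unless member $b$ selects $j$. The average $\bar c$ of the $c_b$ satisfies
\[
\bar c\ge\sqrt{\gamma_j}-\|\bar f-\mu\|\ge\sqrt\gamma/2.
\]
Their empirical variance is at most $B^{-1}\sum_b\langle f_b-\mu,e\rangle^2\le\rho$. By the Cauchy--Schwarz inequality,
\[
\bar c^2\le\hat\pi\cdot\frac1B\sum_bc_b^2\le\hat\pi(\bar c^2+\rho).
\]
Hence $\hat\pi\ge(1+4\rho/\gamma)^{-1}>r_0/B$. Every input outside $\cN$ is thus selected by more than $r_0$ members, and by hypothesis no input in $\cN$ is.
\end{proof}

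\end{document}
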